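\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{\textbf{The Price of Indirect Influence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a neutral measure of scientists' influence reward indirect citations, give all separate fields the same average, and leave each score unaffected by its holder's references and by unrelated fields? I determine exactly which nonincreasing rewards such a measure can guarantee in every database. Suppose that papers are single-authored, that there are no self-citations, and that the average score is one. An author who cites $k$ others can guarantee $w_j$ to whoever first appears $j$ steps along a random chain of her references if and only if
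$\sum_{j\le k}w_j+\frac{k}{k-1}\sum_{j>k}w_j\le 1$.
If a score may depend only on those who cite its holder, directly or indirectly, nothing can be guaranteed beyond the second step. An explicit measure that drops this restriction has the smallest possible worst-case shortfall from geometric rewards. A version of the characterization holds for co-authored papers, provided every paper has a reference. (JEL: C43, D71, D85)
\end{abstract}

\section{Introduction}

Most indices used to evaluate scientists count citations. \citet{Mace} characterizes these indices and isolates two defects: they overlook indirect influence, and they fail Field Comparability, which asks that separate fields have equal average scores. They also have two virtues. A score is affected neither by unrelated fields (Separability) nor by its holder's own references (Reference Independence).

Mac\'e removes both defects with a measure $f^\delta$ in which every author hands one unit of credit down her chains of references, with a discount factor $\delta$. This measure loses the second virtue, because an author gains by citing papers from which credit flows back to her. He remarks that it can be adapted, but gives no construction. The obvious repair is to cancel the credit that flows back. This destroys more credit in some fields than in others, so comparability is lost again.

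This article determines how much indirect influence can be guaranteed a reward when all three properties hold together. I work in Mac\'e's model, with single-authored papers and no self-citations. Measures are only assumed to be nonnegative, independent of names, and scaled to an average of one. A \emph{schedule} promises $w_1\ge w_2\ge\dots$ to the scientists who first appear one, two, or more steps along a random chain of references. Without Reference Independence, any schedule with total at most one can be honored.

The main result, Theorem~\ref{tMain}, gives the exact budget constraint with Reference Independence. If the chain starts from an author who cites $k$ others, promises to the first $k$ steps cost their face value, and all later promises cost $k/(k-1)$ times their face value. The breadth of a bibliography is thus the depth to which it can be traced at no extra cost.

Theorem~\ref{tTwo} shows that reaching this frontier requires an unusual use of the data. Citation counts, PageRank and $f^\delta$ assess a scientist through those who build on her work. Under the three properties, a measure of this kind can guarantee two steps and no more, whatever the value of $k$.

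I then construct a \emph{reserve measure}, which satisfies the three properties and follows chains of any length. It honors Mac\'e's geometric schedule up to a shortfall of $\delta^k/k$ per citing author, and no measure with the three properties has a better worst-case bound (Theorem~\ref{tReserve}). It also bounds what a group of authors can gain by manufacturing papers and citations, a concern raised at the end of \citet{Mace}.

Section~\ref{sModel} presents the model, Section~\ref{sMain} the two characterizations, and Section~\ref{sReserve} the reserve measure. Section~\ref{sTeams} treats co-authorship and Section~\ref{sEnd} concludes. Proofs are in the Appendix.

\subsection{Related literature}

The axiomatic study of recursive influence measures goes back to \citet{PV}, whose method can be manipulated through references \citep{KS}. The closest remedy is to count only the first visit of a random walk to each node. This is the hitting-time reputation of \citet{HS}, developed further by \citet{LPS} and \citet{WRS}. Such scores ignore a node's own links, but their total varies with the network. I take first visits as the benchmark and ask whether it can be reconciled with a fixed total in every field. The axiom behind Theorem~\ref{tTwo} is a variant of the Edge Deletion axiom used by \citet{WS} to characterize PageRank.

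Reference Independence is known as \emph{impartiality} in the literature on peer evaluation \citep{CMT,HM}, surveyed by \citet{OW}. There, \citet{BDT} use random paths to select one influential node impartially. My Proposition~\ref{pSimple}, which serves as a tool, is close to the characterizations of uniform random dictatorship by \citet{Mackenzie} and especially \citet{EP}, who use variable-population axioms. \citet{DM} prove an impossibility for intellectual credit in a different setting, where a creator chooses which earlier work to build on.

The constructions borrow three ideas: splitting agents at random into voters and candidates \citep{AFPT}, leaving a surplus to an agent whose report is ignored \citep{GL,CMT}, and computing each agent's rebate without her report \citep{Bailey}. The new difficulty is that the rebates must stay inside a field whose boundaries are themselves set by the reports. To my knowledge, the four theorems below are new.

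\section{Model}\label{sModel}

\head{Databases} A database $d$ consists of a finite set $\A$ of $A$ authors, finitely many papers for each author, and a set of references for each paper. As in \citet{Mace}, $\D$ denotes the set of databases in which papers have one author, nobody cites herself, and everybody cites somebody. Individual papers may have no references.

\head{Breadth} Let $B_b$ be the set of authors cited by author $b$. Its size $k_b\geq 1$ is the \emph{breadth} of $b$. The \emph{author graph} has an arc from each $b$ to each member of $B_b$. Let $U_b$ be the set of authors other than $b$ who can be reached from $b$ in this graph.

\head{Influence measures} An influence measure $f$ gives a score $f_a(d)\ge0$ to every author $a$ of every $d\in\D$. It is \emph{neutral} if scores are invariant under renaming of authors and papers.

\head{Trails} Fix $\delta\in(0,1)$ and an author $b$. A reader \emph{starts} by drawing one of the papers of $b$ that have references, and going to one of its references. She then moves from each paper to one of its references, and starts afresh if there is none. All draws are uniform. Whenever she comes back to a paper by $b$, she starts afresh with probability $1-\delta$, and otherwise proceeds as usual.

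The \emph{trail} of $b$ is the infinite sequence $x^b_1,x^b_2,\dots$ of the authors of the papers she visits, with $b$ omitted. For $a\ne b$, let $t_b(a)$ be the first position of $a$ on this trail, or $\infty$ if there is none.

\head{Example 1: discounted intellectual debt} Mac\'e's measure is
\[
f^\delta_a(d)=\sum_{b\ne a}\sum_{t\ge1}(1-\delta)\delta^{t-1}\Pr(x^b_t=a).
\]
In his definition, the share of $a$ in the unit of $b$ is the probability that a chain of geometric length ends at $a$, given that it can be completed and does not end at $b$. Repeating the attempt until it succeeds gives the formula above, and explains the rules for starting afresh.

\head{Example 2: first visits} With the convention $\delta^\infty=0$, let
\[
h_b^\delta(a)=(1-\delta)\,\E\big[\delta^{t_b(a)-1}\big],\qquad h^\delta_a(d)=\sum_{b\ne a}h_b^\delta(a).
\]
The score $h^\delta_a(d)$ does not depend on the references of $a$, and $h_a^\delta(d)\le f_a^\delta(d)$. Equality holds if all her papers cite only into a separate pair of authors whose papers cite each other. Thus $h_a^\delta(d)$ is the part of Mac\'e's score that $a$ receives whatever she cites.

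\section{Guarantees for indirect influence}\label{sMain}

\subsection{Axioms}

The following axioms are from \citet{Mace}. A \emph{field} of a database is a nonempty set of authors with no citation to or from the remaining authors.

\head{Separability} The score of an author equals her score in the database restricted to any field that contains her.

\head{Field Comparability} If the authors are partitioned into two fields, the average score is the same in both.

\head{Reference Independence} If $d,d'\in\D$ differ only in the references of papers by $a$, then $f_a(d)=f_a(d')$.\footnote{Mac\'e adds one reference at a time. The two forms are equivalent, as one sees by passing through the union of the old and new references.}

\medskip
A neutral and separable measure satisfies Field Comparability if and only if its average score is the same in all databases \citep[Proposition 2]{Mace}. Indeed, any database can be placed next to a disjoint copy of any other. Leaving aside the zero measure, we may choose the unit so that
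\begin{equation}\label{eAcc}
\sum_{a\in\A}f_a(d)=A\qquad\text{for all }d\in\D.
\end{equation}
I call a measure \emph{admissible} if it is neutral and satisfies the three axioms with this normalization. It satisfies \emph{Null Author} if uncited authors score zero.

\head{Schedules} A schedule is a family $w=(w^k_j)_{k,j\ge1}$ of nonnegative numbers, nonincreasing in $j$. Set $w^k_\infty=0$. A measure $f$ \emph{honors} $w$ if
\begin{equation}\label{eHonor}
f_a(d)\ \ge\ \sum_{b\ne a}\E\Big[w^{k_b}_{t_b(a)}\Big]\qquad\text{for all $d\in\D$ and $a\in\A$.}
\end{equation}
This only sets a floor on each score. The measure itself need not be additive over citing authors or be built from trails.

\subsection{Result and discussion}

Suppose that $\sum_jw^k_j\le1$ for every $k$. Without Reference Independence, $w$ is honored by paying $w^{k_b}_j$ to $x^b_j$ and the remainder to $x^b_1$. Without Field Comparability, it is honored by the right side of \eqref{eHonor}. The next theorem gives the cost of imposing both.

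\begin{theo}\label{tMain}
A schedule $w$ is honored by some admissible measure on $\D$ if and only if $w^1_1\le1$, $w^1_2=0$, and
\begin{equation}\label{eBudget}
\sum_{j\le k}w^k_j+\frac{k}{k-1}\sum_{j>k}w^k_j\ \le\ 1\qquad\text{for every }k\ge2.
\end{equation}
The measure can then be chosen to satisfy Null Author.
\end{theo}

To see where the surcharge comes from, consider $k$ scientists who cite one another in a circle, and a crowd of newcomers who cite all of them. If the newcomers score zero, each of the $k$ holds a share $1/k$ of the credit. One of them now cites outside the circle instead. She keeps her share, although part of it is now owed to the authors further down the chain.

The converse is the more substantial part. It says that this example is the worst one, and that a single measure pays for all such situations, however they overlap or are nested within a database.

The case $k=1$ rests on a separate fact. Call a database \emph{simple} if each author has one paper and each paper has one reference.

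\begin{prop}\label{pSimple}
For every admissible measure $f$ there is $\alpha\in[0,1]$ such that, in every simple database, an author with $i$ citations has score $\alpha+(1-\alpha)i$.
\end{prop}

On simple databases, then, an admissible measure with Null Author is the citation count. For Mac\'e's discounting, apply Theorem~\ref{tMain} to $w^k_j=\rho_k(1-\delta)\delta^{j-1}$.

\begin{coro}\label{cGeo}
Let $\rho_k\ge0$ for $k\geq 1$. There is an admissible measure with $f_a(d)\ge\sum_{b\ne a}\rho_{k_b}h^\delta_b(a)$ for all $d\in\D$ and $a\in\A$ if and only if
\[
\rho_k\le\frac{k-1}{k-1+\delta^k}\qquad\text{for every }k\ge1.
\]
\end{coro}

Every admissible adaptation of $f^\delta$ therefore sometimes gives an author less than $f^\delta$ would give her under any choice of her references. The loss is small when bibliographies are broad: for $\delta=0.85$ and $k=30$, the bound on $\rho_k$ exceeds $0.9997$.

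\subsection{The informational basis}

The usual measures disregard the references of anyone who does not build on the author being assessed.

\head{Relevance} Let $d,d'\in\D$ be databases in which every paper has a reference, and which differ only in the references of an author $c$. If $a\ne c$ belongs to $U_c$ in neither database, then $f_a(d)=f_a(d')$.

\medskip
Citation-counting indices satisfy Relevance. So do $f^\delta$ and $h^\delta$: if $a\in U_b$, a reader who gets from $b$ to such an author $c$ can afterwards reach neither $a$ nor $b$.

\begin{theo}\label{tTwo}
A schedule $w$ is honored by some admissible measure on $\D$ satisfying Relevance if and only if $w^1_2=0$ and, for every $k\ge1$,
\[
w^k_1+w^k_2\le1\qquad\text{and}\qquad w^k_3=0.
\]
\end{theo}

Under Relevance, the bound in Corollary~\ref{cGeo} falls to zero for every $k$. The theorem concerns guarantees that hold in all databases, and does not exclude rewards for longer chains in particular ones. It shows that a general guarantee cannot be obtained by reweighting the chains that lead to an author, using only information on those who build on her work.

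\section{The reserve measure}\label{sReserve}

Fix an author $b$. To \emph{complete} a list of members of $U_b$, repeatedly append an author drawn uniformly among the unlisted members of $U_b$ who are cited by $b$ or by a listed author, until all of $U_b$ is listed. The \emph{trail order} $\pi$ lists the authors on the trail of $b$ by first appearance, and then completes this list.

For $g\in B_b$, let $U_b^g$ be the set of authors other than $b$ who remain reachable from $b$ when the references of $g$ are erased. It contains $B_b$. If $a\in U_b\setminus U^g_b$, call $g$ a \emph{gatekeeper} of $a$ for $b$.

\head{Definition} The unit of credit of $b$ is allocated by the following lottery.
\begin{enumerate}
\item Draw the trail order $\pi$. Independently, \emph{mark} each member of $U_b$ with probability $1-\delta$, and draw a \emph{reserve} $g$ uniformly from $B_b$.
\item If $U^g_b$ contains a marked author, the unit goes to the first marked author in $\pi$. Otherwise it goes to $g$.
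\end{enumerate}
Let $\mu^*_b(a)$ be the probability that $a$ receives the unit. The \emph{reserve measure} is $f^*_a(d)=\sum_{b\ne a}\mu_b^*(a)$.

\medskip
The reserve collects the unit whenever some choice of her references would have left it without a recipient. She is paid whether or not she made that choice. This removes her incentive to make it, and it is also where Relevance is given up.

\begin{theo}\label{tReserve}
For every $\delta\in(0,1)$, the reserve measure has the following properties on $\D$.
\begin{enumerate}
\item[(i)] It is admissible and satisfies Null Author. An additional citation never lowers the score of the cited author.
\item[(ii)] If $a$ has no gatekeeper for $b$, then $\mu^*_b(a)\ge h^\delta_b(a)$. In all cases, $\mu^*_b(a)\ge(1-1/k_b)\,h^\delta_b(a)$.
\item[(iii)] With $\varepsilon_k=\delta^k/k$, the measure $f=f^*$ satisfies
\begin{equation}\label{eShort}
\sum_{a\in\A}\max\{h^\delta_a(d)-f_a(d),0\}\ \le\ \sum_{b\in\A}\varepsilon_{k_b}\qquad\text{for all }d\in\D.
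\end{equation}
If any admissible measure satisfies \eqref{eShort} for a real sequence $(\varepsilon_k)$, then $\varepsilon_k\ge\delta^k/k$ for every $k$.
\item[(iv)] If a set $S$ of authors turns $d$ into $d'\in\D$ by adding papers and rewriting the references of its own papers, then
\[
\sum_{a\in S}f^*_a(d')\ \le\ |S|+\frac{2}{1-\delta}\sum_{a\in S}f^*_a(d).
\]
\end{enumerate}
\end{theo}

By (ii), an author who cites at least two others gives positive credit to every other author on her chains of references, however remote. Since $f^*$ and $f^\delta$ have the same total, (iii) also gives
\[
\frac12\sum_a\big|f^*_a(d)-f^\delta_a(d)\big|\ \le\ \sum_a\big(f^\delta_a(d)-h^\delta_a(d)\big)+\sum_b\frac{\delta^{k_b}}{k_b}.
\]
The first sum on the right is the credit that $f^\delta$ pays for repeated visits, which is the part that authors can affect through their own references.

The bound in (iv) does not depend on how many papers are manufactured. The gain cannot be bounded by a function of $|S|$ alone under any admissible measure that honors a schedule with some $w^k_2>0$. Indeed, let $N$ one-paper authors with $k$ references to distinct authors all cite a paper by $g$. If that paper switches to citing only a previously uncited colleague, $g$ keeps her score and the colleague obtains at least $Nw^k_2/k$.

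\section{Co-authored papers}\label{sTeams}

Let $\D_m$ be the set of databases in which every paper has between $1$ and $m$ authors, has at least one reference, and shares no author with its references. A field must now also have no joint paper with the remaining authors. Reference Independence applies to all the papers that an author signs. Admissibility is otherwise unchanged.

Since co-authors control part of one another's bibliographies, I attach the promises to papers. Each author divides her unit equally among her papers. Let $\theta_q$ be the resulting amount on paper $q$, so that $\sum_q\theta_q=A$. Let $k_q$ be the number of distinct authors cited by $q$.

A reader starts at $q$ and follows uniformly drawn references. At each paper she lists, in uniformly random order, those of its authors who are not yet listed and did not sign $q$. Let $r_q(a)$ be the position of $a$ in this list, or $\infty$. Each new author thus takes up one position. A measure \emph{honors $w$ by rank} if
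\[
f_a(d)\ge\sum_q\theta_q\,\E\Big[w^{k_q}_{r_q(a)}\Big]\qquad\text{for all $d\in\D_m$ and $a\in\A$.}
\]

\begin{theo}\label{tTeams}
A schedule $w$ is honored by rank by some admissible measure on $\D_m$ if and only if
\begin{align*}
&\sum_{j\le k}w^k_j\le1\quad\text{and}\quad w^k_{k+1}=0&&\text{for every }k\le m,\\
&\sum_{j\le k}w^k_j+\frac{k}{k-m}\sum_{j>k}w^k_j\le1&&\text{for every }k>m.
\end{align*}
\end{theo}

The surcharge rises because one joint paper can make $m$ authors gatekeepers at once. The theorem does not assert Null Author, since my construction may pay an uncited co-author.

\section{Concluding Remarks}\label{sEnd}

The two defects of citation counts can be removed while keeping their two virtues. In the worst case, this costs an amount exponentially small in the breadth of bibliographies. It also requires looking beyond the authors who build on the scientist being assessed.

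\head{Real databases} Papers mostly cite older papers, whereas the examples in the Appendix contain cycles of papers. Theorem~\ref{tMain} remains true for measures defined only on databases without such cycles. The necessity proof uses only authors with one paper. Give each of them $D$ dated papers instead, where each paper but the oldest cites the papers of the preceding date by the authors she cited. An admissible measure on these acyclic databases induces one on the original databases. Any fixed number of initial steps of a newcomer's trail is unchanged with probability tending to one as $D$ grows, so the same inequalities follow.

\head{Going forward} The reserve measure attains the best worst-case bound, but I do not claim that it is the only one to do so. It is defined by an expectation and can be estimated by simulation. Its trails follow individual papers, while the completion and the reserve use the author graph. I leave open whether the same guarantees are possible if credit may only go to authors reached by a chain of papers.

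\section{Appendix}

In the examples below, each author has one paper unless stated otherwise. A \emph{pair} is two authors who cite only each other. A \emph{newcomer} is an uncited author with a single paper, written alone.

\subsection{Proof of Proposition~\ref{pSimple}}

\begin{lemma}\label{lNew}
Under an admissible measure, all newcomers in all databases have the same score $\alpha\ge0$.
\end{lemma}

\begin{proof}
Add a new pair and let the newcomer cite only one of its members. By Separability and Reference Independence, her score does not change. These three authors now form a field, which is the same for all newcomers up to renaming.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pSimple}]
The argument, including its use of Lemma~\ref{lNew}, involves only simple databases. Let $T_a$ consist of $a$ and of all authors from whom $a$ can be reached. Attach each member other than $a$ to the author she cites. This makes $T_a$ a tree with root $a$, whose children are the authors citing $a$.

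If $a$ is cited, redirect her reference to one of her children. Her score is unchanged, and $T_a$ becomes a field. With Lemma~\ref{lNew} for the uncited case, we obtain $f_a(d)=F(T_a)$ for a function $F$ of unlabeled rooted trees. Put
\[
\phi(T)=F(T)-\alpha-(1-\alpha)\cdot(\text{number of children of the root of }T).
\]
A simple database has $A$ citations, so \eqref{eAcc} gives $\sum_a\phi(T_a)=0$.

We show that $\phi=0$ by induction on the number $\ell$ of vertices. The case $\ell=1$ is Lemma~\ref{lNew}. Let $\ell\ge2$. A connected simple database with $\ell$ authors has exactly one cycle, and the authors off that cycle have smaller trees. Hence
\begin{equation}\label{eCycle}
\sum_{a\text{ on the cycle}}\phi(T_a)=0.
\end{equation}
All trees in the next three steps have $\ell$ vertices.

\textbf{Step 1.} \emph{Moving the root to an adjacent vertex changes the sign of $\phi$.} Let the root cite that vertex, and apply \eqref{eCycle} to the resulting cycle of length two.

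\textbf{Step 2.} Suppose that a vertex $v$ of $T$ has two children $x$ and $y$. Obtain $T^{xy}$ by attaching $x$, with her descendants, to $y$ instead of $v$. Define $T^{yx}$ symmetrically. Then\footnote{This identity has the form of the three-term relation of \citet{Arnold}.}
\[
\phi(T)=\phi(T^{xy})+\phi(T^{yx}).
\]
By Step 1, moving the root to $v$ multiplies all three terms by the same sign, so assume that $v$ is the root. In $T^{xy}$, let $v$ cite $x$. The cycle is $x\to y\to v\to x$. The tree of $v$ is $T^{xy}$. The tree of $x$ is $T$ with its root moved one step. The tree of $y$ is $T^{yx}$ with its root moved two steps. Thus \eqref{eCycle} reads $\phi(T^{xy})-\phi(T)+\phi(T^{yx})=0$.

\textbf{Step 3.} Both $T^{xy}$ and $T^{yx}$ have a larger sum of depths than $T$. Repeating Step 2 therefore ends, and writes $\phi(T)$ as a multiple of $\phi(P)$, where $P$ is the path rooted at one end. Applying \eqref{eCycle} to a cycle of $\ell$ authors gives $\ell\phi(P)=0$. This completes the induction.

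Finally, $\alpha\le1$ because scores are nonnegative for every number of citations.
\end{proof}

\subsection{Proof of Theorem~\ref{tMain}}

Once a breadth $k$ is fixed, write $w_j=w^k_j$ and $W_i=\sum_{j>i}w_j$.

\begin{proof}[Proof of necessity]
Let $f$ be admissible and honor $w$. Fix $k\ge2$. Let $d$ consist of a cycle $B$ of $k$ authors, $N$ newcomers who each cite all of $B$, and a separate cycle $C$ of $L\ge k$ authors. The total score $Z$ of $B$ is at most $N+k$. By neutrality, each member of $B$ scores $Z/k$.

Obtain $d'$ by redirecting the reference of one $g\in B$ to a member of $C$. The score of $g$ is unchanged, and so are those of the newcomers, by Lemma~\ref{lNew}. For $X=(B\setminus\{g\})\cup C$, equation \eqref{eAcc} gives
\begin{equation}\label{eHave}
\sum_{a\in X}f_a(d')=\Big(1-\frac1k\Big)Z+L\le\Big(1-\frac1k\Big)N+k+L.
\end{equation}
In $d'$, the first $L$ terms of a newcomer's trail are distinct, and $g$ appears at a uniform position in $\{1,\dots,k\}$. The promises to $X$ therefore total at least
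\begin{equation}\label{eOwe}
N\Big(\sum_{j\le L}w_j-\frac1k\sum_{j\le k}w_j\Big).
\end{equation}
Compare \eqref{eHave} with \eqref{eOwe}, divide by $N$, and let $N\to\infty$ and then $L\to\infty$. This gives $(1-1/k)\sum_{j\le k}w_j+W_k\le1-1/k$, which is \eqref{eBudget}.

For $k=1$, let $N$ newcomers cite an author $g$, who cites a member of a cycle $C$ of $L\ge2$ authors. By Proposition~\ref{pSimple}, $g$ scores at most $N$ and $C$ scores at most $L+1$ in total. They are promised at least $Nw_1$ and $N(w_2+\dots+w_{L+1})$ respectively. Hence $w_1\le1$ and $w_2=0$.
\end{proof}

For sufficiency, fix an author $b$ and drop the subscript from $B_b$, $k_b$, $U_b$ and $U^g_b$. Let $\pi$ be the trail order of Section~\ref{sReserve}. Let $\sigma$ be the order obtained by listing $B$ in uniformly random order and completing the list. Write $\pi_a$ and $\sigma_a$ for the sets of authors who precede $a$ in these orders.

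\begin{lemma}\label{lOrder}
\leavevmode
\begin{enumerate}
\item[(a)] The probability that $\pi$ begins with $a_1,\dots,a_j$ depends only on the papers of $b,a_1,\dots,a_{j-1}$, their references, and the authorship of those references. The same holds for $\sigma$.
\item[(b)] Let $a\ne b$ and $g\in B$. The references of $a$ affect neither whether $a\in U$, nor the laws of $\pi_a$ and $\sigma_a$, nor whether $a\in U^g$. If $a=g$ or $a\notin U^g$, they do not affect the set $U^g$.
\item[(c)] Each $a\in U$ lies outside at most one of the sets $U^g$, $g\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The event splits into disjoint cases. Either $a_1,\dots,a_j$ are the first $j$ distinct authors of the trail, or, for some $i<j$, the distinct authors of the whole trail are $a_1,\dots,a_i$ and the completion draws $a_{i+1},\dots,a_j$. The probability of each case is determined by the reader's starting distribution, her moves out of the papers of $b,a_1,\dots,a_{j-1}$, and the authors those papers cite. For $\sigma$, only $B$ and the completion are involved.

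(b) The statements on $U$, $\pi_a$ and $\sigma_a$ follow from (a) with $a_j=a$. Once the references of $g$ are erased, a shortest path to $a$ uses no reference of $a$. If there is no such path, no path from $b$ uses a reference of $a$. The case $a=g$ holds by definition.

(c) A shortest path from $b$ to $a$ contains exactly one member of $B$. It survives the erasure of the references of any other member.
\end{proof}

\begin{proof}[Proof of sufficiency]
To reuse the argument later, I write $m$ for the bound in Lemma~\ref{lOrder}(c), so that $m=1$ here. Let $u=|U|\geq k$, and assume first that $k>m$.

\textbf{Step 1: rebates.} For $a\in U$, define
\[
z(a)=\begin{cases}
W_{|U^a|}&\text{if }a\in B,\\[1mm]
\displaystyle m\,w_{|\sigma_a|+1}-\sum_{g\in B:\ a\notin U^g}w_{|\sigma_a\cup U^g|+1}&\text{if }a\notin B.
\end{cases}
\]
The sum has at most $m$ terms, each at most $w_{|\sigma_a|+1}$. Hence $z(a)\ge0$.

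\textbf{Step 2: their total.} Since $\sigma$ begins with $B$, we have $\sum_{a\in U\setminus B}w_{|\sigma_a|+1}=W_k-W_u$. Fix $g\in B$. As $a$ runs through $U\setminus U^g$ in the order $\sigma$, the number $|\sigma_a\cup U^g|$ takes the values $|U^g|,\dots,u-1$. The terms subtracted on account of $g$ thus add up to $W_{|U^g|}-W_u$. Therefore
\begin{align*}
\sum_{a\in U}z(a)&=\sum_{g\in B}W_{|U^g|}+m(W_k-W_u)-\sum_{g\in B}\big(W_{|U^g|}-W_u\big)\\
&=mW_k+(k-m)W_u.
\end{align*}

\textbf{Step 3: shares.} Let $s=1-W_0-\frac{m}{k-m}W_k$. The budget condition says exactly that $s\ge0$. Put $\mu_b(a)=0$ for $a\notin U$, and for $a\in U$ put
\begin{equation}\label{eShare}
\mu_b(a)=\E\big[w_{|\pi_a|+1}\big]+\frac{\E[z(a)]}{k-m}+\frac sk\,\mathbf 1_{\{a\in B\}}.
\end{equation}
The first terms add up to $W_0-W_u$. By Step 2, $\sum_a\mu_b(a)=W_0+\frac{m}{k-m}W_k+s=1$.

If $k\le m$, the hypothesis gives $W_k=W_u=0$. Omit the middle term of \eqref{eShare} and take $s=1-W_0\geq 0$. The shares again add up to one.

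\textbf{Step 4: the measure.} Let $f_a(d)=\sum_{b\ne a}\mu_b(a)$. It is neutral and satisfies \eqref{eAcc}. Each $\mu_b$ is supported on $U_b$ and is computed from the papers of $b$ and $U_b$. This gives Null Author and Separability, and hence Field Comparability. For $a\neq b$, the references of $a$ do not affect $B$, and by Lemma~\ref{lOrder}(b) they affect no term of \eqref{eShare}. This gives Reference Independence. Finally, $|\pi_a|+1\le t_b(a)$, so the first term of \eqref{eShare} is at least $\E[w_{t_b(a)}]$. The other terms are nonnegative, so $f$ honors $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{tTwo}}

\begin{proof}
\textbf{Necessity.} By Theorem~\ref{tMain}, it suffices to show that $w^k_3=0$ for $k\ge2$. Take $N$ newcomers who each cite $g_1,\dots,g_k$. Let $g_2,\dots,g_k$ cite a member of a pair. Add a second pair $C=\{c,c'\}$ and authors $y_1,\dots,y_M$.

For $0\le i\le M$ and $1\le j\le M$, define the database $d(i,j)$ as follows: $y_1,\dots,y_i$ cite $g_1$, the authors $y_{i+1},\dots,y_M$ cite $c$, and $g_1$ cites $y_j$. By Reference Independence, the score of $g_1$ is a number $\beta_i$ that does not depend on $j$.

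For $i\geq 1$, the databases $d(i,i)$ and $d(i-1,i)$ differ only in the reference of $y_i$. The set $U_{y_i}$ is $\{g_1\}$ in the first and $C$ in the second. By Relevance and Reference Independence, only the scores of $g_1$, $c$ and $c'$ can differ. By \eqref{eAcc}, their total is the same.

In $d(i,i)$, the set $C\cup\{y_{i+1},\dots,y_M\}$ is a field, so $C$ holds at most $M+2$. In $d(i-1,i)$, the author $c$ is third on each newcomer's trail with probability $1/k$, so $C$ holds at least $Nw^k_3/k$. Hence
\[
\beta_i-\beta_{i-1}\ge Nw^k_3/k-M-2.
\]
Sum over $i$, and use $\beta_0\ge0$ and $\beta_M\le A=N+k+M+4$. Dividing by $N$ and letting $N\to\infty$ gives $Mw^k_3/k\le1$. As $M$ is arbitrary, $w^k_3=0$.

\textbf{Sufficiency.} Use the measure built for Theorem~\ref{tMain}. All rebates vanish, so
\[
\mu_b(a)=w_1\Pr(a\text{ is first in }\pi)+w_2\Pr(a\text{ is second in }\pi)+\frac sk\,\mathbf 1_{\{a\in B_b\}}.
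\]
Let $d,d',a,c$ be as in Relevance, and let $b\ne a$. If $a\in U_b$ in neither database, both shares are zero. Otherwise, a path from $b$ to $a$ in one database avoids $c$, and so exists in both. Thus $b\ne c$, and $c$ cites neither $a$ nor $b$ in either database.

The first and last terms depend only on the papers and references of $b$. If $c$ is first in $\pi$, the reader next follows one of the references of $c$, so $a$ is not second. For $x\ne c$, the probability that $\pi$ begins with $x,a$ is the same in both databases, by Lemma~\ref{lOrder}(a). Hence $\mu_b(a)$ is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{tReserve}}

\begin{proof}
Fix $b$ and keep the notation of Lemma~\ref{lOrder}.

\textbf{Part (i).} The lottery allocates exactly one unit within $U$. Neutrality, Separability, \eqref{eAcc} and Null Author follow as in Step 4 above. Given the reserve $g$, an author $a\in U$ wins with probability
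\[
\begin{cases}
(1-\delta)\,\E\big[\delta^{|\pi_a|}\big]+\delta^{|U^g|}\,\mathbf 1_{\{a=g\}}&\text{if }a\in U^g,\\[1mm]
(1-\delta)\,\E\big[\delta^{|\pi_a|}-\delta^{|\pi_a\cup U^g|}\big]&\text{if }a\notin U^g.
\end{cases}
\]
Lemma~\ref{lOrder}(b) gives Reference Independence.

Now obtain $d'$ from $d$ by adding a citation to a paper $p$ of $a\ne b$. We may assume that $a\in U$ in $d$, since her share is otherwise zero. The set $U$ is then unchanged. Each probability of starting at, or moving to, a paper other than $p$ weakly decreases. We can therefore couple the two readers so that they agree until the reader of $d'$ moves to $p$.

If the trail in $d'$ never meets $a$, the two trails coincide. The completions can then be coupled to agree until $a$ is drawn in $d'$, because $a$ is the only possible additional candidate at each draw. In all cases, the predecessors of $a$ in $d'$ form a subset of her predecessors in $d$. Use the same marks in both databases.

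If $B$ is unchanged, use the same reserve as well. Each $U^g$ can only grow, and $U^a$ is unchanged if $a\in B$. So $a$ wins in $d'$ whenever she wins in $d$. If $B$ changes, then $a$ has just joined it. In $d$ she wins only if she is the first marked author, while in $d'$ she always wins in that event. In both cases her share does not fall.

\textbf{Part (ii).} Let $a\in U$, as otherwise $h_b^\delta(a)=0$. She is the first marked author with probability $(1-\delta)\E[\delta^{|\pi_a|}]\ge h^\delta_b(a)$. In that event she wins provided that the reserve is not her gatekeeper. By Lemma~\ref{lOrder}(c), she has at most one gatekeeper.

\textbf{Part (iii).} By the preceding paragraph, $\sum_a\max\{h^\delta_b(a)-\mu^*_b(a),0\}$ is at most the probability that a first marked author exists and does not win. This event requires all of $B$ to be unmarked, which has probability $\delta^k$. Given $\pi$ and the marks, it also requires the reserve to be her gatekeeper, which has probability at most $1/k$. Summing over $b$ proves \eqref{eShort}.

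Conversely, let an admissible $f$ satisfy \eqref{eShort}. For $k\ge2$, use the database $d'$ from the necessity proof of Theorem~\ref{tMain}. Inequality \eqref{eHave} used only admissibility. With $w_j=(1-\delta)\delta^{j-1}$, expression \eqref{eOwe} is a lower bound on $\sum_{a\in X}h^\delta_a(d')$. Hence
\[
N\big(\delta^k/k-\delta^L\big)-k-L\ \le\ N\varepsilon_k+(k+L)\varepsilon_1.
\]
For $k=1$, the last database of that proof gives
\[
N(\delta-\delta^{L+1})-L-1\le(N+L+1)\varepsilon_1.
\]
In both cases, divide by $N$ and let $N\to\infty$ and then $L\to\infty$.

\textbf{Part (iv).} The units of the members of $S$ contribute at most $|S|$. Consider $b\notin S$. If $k=1$, her unit goes to the same author in $d$ and $d'$. Let $k\ge2$, and let $H$ be the event that $\pi$ contains a member of $S$ and that no author before the first such member is marked. By Lemma~\ref{lOrder}(a), $H$ has the same probability in $d$ and $d'$.

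In $d'$, a member of $S$ can win only if $H$ occurs. This is clear if she wins as the first marked author. If she wins as the reserve $g$, all her predecessors are unmarked, because they lie in $U^g$: each author in $\pi$ is cited by $b$ or by an earlier author.

In $d$, conditional on $H$, the first member of $S$ is marked with probability $1-\delta$. She then wins with probability at least $1-1/k\ge1/2$. So the share of $S$ in the unit of $b$ is at most $\Pr(H)$ in $d'$ and at least $(1-\delta)\Pr(H)/2$ in $d$. Summing over $b\notin S$ concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{tTeams}}

\begin{proof}
\textbf{Sufficiency.} Fix a paper $q$. Let $Q$ be its set of authors and $B$ the set of authors it cites. These sets are disjoint. Draw an arc from $c$ to $a$ if they sign a paper together, or if a paper signed by $c$ cites one signed by $a$. Let $U$ be the set of authors outside $Q$ reachable from $Q$. For $g\in B$, define $U^g$ in the same way after erasing the references of every paper signed by $g$. Then $B\subseteq U^g$.

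Call an author \emph{known} if she is listed or belongs to $Q$. To complete a list, append a uniformly drawn unknown co-author of a known author if there is one. Otherwise, append a uniformly drawn unknown author cited by a known author. Repeat until $U$ is listed. Let $\pi$ complete the reader's list, and let $\sigma$ complete a uniformly random ordering of $B$. We check the counterparts of Lemma~\ref{lOrder}.

The reader and the completion consult the references of a paper only when all its authors are known. As in Lemma~\ref{lOrder}(a), it follows that for $a\notin Q$, the references of papers signed by $a$ affect neither whether $a\in U$ nor the laws of $\pi_a$ and $\sigma_a$.

A path that is about to use a reference of a paper signed by $a$ is at $a$ or at one of her co-authors. It can thus reach $a$ without that reference. So these references do not affect whether $a\in U^g$, and they do not affect $U^g$ if $a\notin U^g$. For $a=g$ they are erased.

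Let $K$ be the set of authors connected to $Q\cup B$ through co-authorship. All of $K\setminus Q$ lies in every $U^g$. For $a\in U\setminus K$, take a path from $K$ to $a$ whose only vertex in $K$ is the first. Its first arc comes from some paper $p$, and no later arc comes from a paper with an author in $K$. Hence $a\in U^g$ unless $g$ signs $p$. Each $a\in U$ therefore lies outside at most $m$ of the sets $U^g$.

Steps 1--3 of the sufficiency proof of Theorem~\ref{tMain} now apply with this value of $m$. They give shares $\mu_q(a)$ that add up to one, vanish on $Q$, and do not depend on the references of papers signed by $a$. Moreover, $\mu_q(a)\ge\E[w^{k_q}_{r_q(a)}]$. As in Step 4, the measure $f_a(d)=\sum_q\theta_q\mu_q(a)$ is admissible, and it honors $w$ by rank.

\textbf{Necessity for $k>m$.} Let $B=\{g_1,\dots,g_k\}$, with indices taken modulo $k$. For each $i$, form a chain of $k$ single-authored papers by $g_i,g_{i+1},\dots,g_{i+k-1}$, each citing the next. Let $N$ newcomers cite the first paper of every chain. Let all the chains lead into one cycle of papers, which contains a paper $p_S$ signed by exactly $S$ for each $m$-element set $S\subset B$.

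Each paper by members of $B$ has one reference. Where two consecutive papers would share an author, insert one or two single-authored papers by members of $B$ between them. This is possible because neither paper is signed by all of $B$. Add a separate cycle $C$ of $L\geq2$ authors.

Choose $S$ with the highest total score, which is at least a fraction $m/k$ of the total of $B$. Redirect the reference of $p_S$ to $C$. The members of $S$ keep their scores. So do the newcomers, since the proof of Lemma~\ref{lNew} applies in $\D_m$. Hence $(B\setminus S)\cup C$ now holds at most $(1-m/k)(N+k)+L$.

A newcomer's reader lists $B$ first, with each member at a uniform position, and then lists $C$. So this set is promised at least
\[
N\Big[\Big(1-\frac mk\Big)\sum_{j\le k}w_j+\sum_{j=k+1}^{k+L}w_j\Big].
\]
Dividing by $N$ and letting $N\to\infty$ and then $L\to\infty$ gives the required inequality.

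\textbf{Necessity for $k\le m$.} In a simple database, replace every author by $k$ co-authors of her paper. By neutrality they have a common score. These scores define an admissible measure on simple databases, to which the proof of Proposition~\ref{pSimple} applies.

Take $N$ newcomers citing $g$, who cites a member $c$ of a pair. After the replacement, each newcomer's paper has $\theta_q=k_q=k$. The team of $g$ holds at most $kN$ and is promised at least $kN\sum_{j\le k}w_j$. The team of $c$ holds at most $2k$ and is promised at least $kNw_{k+1}$. As $N$ is arbitrary, $\sum_{j\le k}w_j\le1$ and $w_{k+1}=0$.
\end{proof}

\end{document}
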